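# Variable Selection in Joint Mean and Covariance Models with Nearly as Many Nonzero Parameters as Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variable selection in Gaussian joint mean and covariance models for longitudinal data on $n$ subjects. Kou and Pan proved the oracle property when the total number $s$ of parameters satisfies $s^5/n\to0$. Let $s_1$ be the number of nonzero parameters. We assume fixed bounded covariates, boundedly many measurements per subject, and well-conditioned covariance and information matrices. We first show that a local maximizer of the SCAD penalized likelihood has the oracle property if $s_1^2/n\to0$, $s_1\log s=O(n)$ and the nonzero coefficients dominate $\sqrt{\log(2s)/n}$. The first of these conditions cannot be weakened. We then construct a polynomial-time estimator that passes this barrier. Under a sparse eigenvalue condition and a mild upper bound on the coefficients, it has the oracle property, with full Fisher efficiency, when $s_1\log(ns)\le n/(\log n)^c$ and the nonzero coefficients exceed $(\log n)^c\sqrt{\log(ns)/n}$, where $c$ is an absolute constant. Both requirements are optimal up to powers of $\log n$.

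## 1 Introduction

Repeated measurements on a subject are correlated, and their covariance matrix, like their mean, may change with explanatory variables. Pourahmadi [17] used the modified Cholesky decomposition to describe this dependence by three unconstrained regressions, for the mean, the generalized autoregressive parameters and the log-innovation variances. Each regression may have many candidate variables. One would like to find the relevant ones and estimate their coefficients as accurately as the Fisher information of the true submodel permits. This is the oracle property of Fan and Li [2].

Fan and Peng [4] proved the oracle property for penalized likelihoods with $s=o(n^{1/5})$ parameters. Kou and Pan [10, Theorem 13.4] obtained it for joint mean and covariance models under the same restriction, with nonzero coefficients of larger order than $\sqrt{s/n}$. Zheng et al. [21] developed a robust selection method for these models.

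Results allowing $s>n$ restrict instead the number $s_1$ of nonzero coefficients. Fan and Lv [3] obtained asymptotic normality in generalized linear models for $s_1=o(n^{1/3})$. Sharpnack and Kolar [19] treated a linear mean and a log-linear variance, with one measurement per subject, for $s_1=O(n^{1/2-\delta})$. Recently Kim and Zhang [8] bounded the estimation error of covariate-dependent Cholesky factors. They allow high-dimensional sub-Gaussian responses, but take the mean as known and the sparsity as $o(n^{1/6})$.

Dimension $\sqrt n$ is a familiar limit for likelihood inference, see Portnoy [16], and passing it requires bias reduction. Lin et al. [11] reached dimension about $n^{2/3}$ by jackknifing Z-estimators. Koltchinskii and Li [9] removed bias of higher order by inserting independent estimators into a Taylor expansion, and Chang and Kuchibhotla [1] used expansions of logarithmic order. These works do not address variable selection. The general theory in [9] also takes as given a base estimator that is root-$n$ accurate in every fixed direction. In the joint model, maximum likelihood loses this property beyond $\sqrt n$, so finding such an estimator is the main difficulty.

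Our aim is to determine how large $s_1$ can be. For the estimator of [10] with the SCAD penalty, we show that the sharp condition is $s_1^2/n\to0$. Our main result, Theorem 3, gives a different estimator that keeps the oracle property until $s_1\log(ns)$ is within a power of $\log n$ of the sample size. It covers all three regressions at once and any bounded fixed design satisfying a sparse eigenvalue condition. It needs signals only a power of $\log n$ above $\sqrt{\log(ns)/n}$.

Section 2 introduces the model and treats penalized maximum likelihood. Section 3 presents the new estimator and its properties, and Sect. 4 discusses limitations. The algorithm is specified in Appendix A, and the proofs are in Appendix B.

## 2 Variable Selection via Penalized Maximum Likelihood

### 2.1 Joint Mean and Covariance Models

Let $y_i\sim\mathcal N_{m_i}(\mu_i,\Sigma_i)$, $i=1,\dots,n$, be independent. Write $T_i\Sigma_iT_i^T=\mathrm{diag}(\sigma_{i1}^2,\dots,\sigma_{im_i}^2)$, where $T_i$ is unit lower triangular with entries $-\phi_{ijk}$ below the diagonal. The model is
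$$\mu_{ij}=x_{ij}^T\beta,\qquad \phi_{ijk}=z_{ijk}^T\gamma,\qquad \log\sigma_{ij}^2=h_{ij}^T\lambda. \tag{1}$$
The blocks $\beta,\gamma,\lambda$ have dimensions $p,q,d$ and are stacked into $\theta\in\mathbb R^s$. The true value $\theta_0$ has support $S$, of size $s_1\ge1$. The superscript $(1)$ denotes restriction to $S$. The dimensions, the design and $\theta_0$ may all depend on $n$.

Collect the left-hand sides of (1) for subject $i$ into a vector $u=W_i\theta$. Thus $W_i$ is block diagonal, with rows formed from $x_{ij}^T$, $z_{ijk}^T$ and $h_{ij}^T$. As functions of $u=(\mu_j,\phi_{jk},\log\sigma_j^2)$, the innovations and the log-likelihood of subject $i$ are
$$\varepsilon_{ij}(u)=y_{ij}-\mu_j-\sum_{k<j}\phi_{jk}(y_{ik}-\mu_k),\qquad \ell_i(u)=-\frac12\sum_j\Big\{\log\sigma_j^2+\frac{\varepsilon_{ij}(u)^2}{\sigma_j^2}\Big\}.$$
Both are entire functions of $u$. Let $\psi_i=\nabla\ell_i$, and let $J_i(u)$ be the Fisher information for $u$. Put $u_i^*=W_i\theta_0$ and $J_i=J_i(u_i^*)$. The score and information for $\theta$ at $\theta_0$ are
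$$U=\sum_iW_i^T\psi_i(u_i^*),\qquad \mathcal I_n=\sum_iW_i^TJ_iW_i,\qquad \bar{\mathcal I}_n=\mathcal I_n/n .$$

### 2.2 Penalized Maximum Likelihood

Let $\ell(\theta)=\sum_i\ell_i(W_i\theta)$. The criterion of [10] is
$$Q(\theta)=\ell(\theta)-n\sum_{l=1}^sp_{\tau_l}(|\theta_l|),$$
where $\tau_l$ takes one value on each block. We use the SCAD penalty [2], defined for a fixed $a>2$ by $p_\tau(0)=0$ and $p_\tau'(t)=\min\{\tau,(a\tau-t)_+/(a-1)\}$.

An estimator $\hat\theta$ has the *oracle property* if its support equals $S$ with probability tending to one and
$$\sqrt n\,M_n(\bar{\mathcal I}_n^{(1)})^{1/2}(\hat\theta^{(1)}-\theta_0^{(1)})\to\mathcal N(0,G) \tag{2}$$
in distribution. Here $M_n$ is any deterministic sequence of matrices, with a fixed number of rows, such that $M_nM_n^T$ converges to a positive definite $G$.

### 2.3 Asymptotic Properties

Our regularity conditions involve a number $B\ge2$.

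**(C1)** The covariates are fixed, their entries are at most $B$ in absolute value, and $m_i\le B$.

**(C2)** The eigenvalues of each true $\Sigma_i$ lie in $[1/B,B]$.

**(C3)** The eigenvalues of $\bar{\mathcal I}_n^{(1)}$ lie in $[1/B,B]$.

Conditions (C2) and (C3) are dimension-free forms of the compactness and positive definiteness assumptions in [10].

**Theorem 1** *Assume (C1)–(C3) with $B$ fixed, $s_1^2/n\to0$ and $s_1\log(2s)=O(n)$. Suppose that*
$$\min_l\tau_l\sqrt{n/\log(2s)}\to\infty,\qquad \min_{l\in S}|\theta_{0l}|/\tau_l\to\infty .$$
*Then, with probability tending to one, $Q$ has a local maximizer $\hat\theta$ that satisfies $\|\hat\theta-\theta_0\|=O_p(\sqrt{s_1/n})$ and has the oracle property.*

For SCAD this weakens both the dimension and the signal conditions of [10]. To see that $s_1^2/n\to0$ is needed, take $m_i=2$ and
$$x_{i1}=x_{i2}=\big(\sqrt2\cos\{\pi l(i-\tfrac12)/n\}\big)_{l=1}^p,\quad z_{i21}=1,\quad h_{i1}=(1,0)^T,\quad h_{i2}=(0,1)^T. \tag{3}$$
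Let $\gamma_0=1/2$ and let all other coefficients equal one. For $p<n$ we have $\sum_ix_{i1}x_{i1}^T=nI_p$, so (C1)–(C3) hold with fixed $B$ and $s=s_1=p+3$. In this model (2) requires $\sqrt n(\hat\gamma-\gamma_0)\to\mathcal N(0,1)$.

**Theorem 2** *In model (3), let $p=o(n)$ and $\max_l\tau_l\to0$. Every sequence of local maximizers of $Q$ with $\|\hat\theta-\theta_0\|=o_p(1)$ satisfies*
$$\sqrt n\Big(\hat\gamma-\gamma_0+\frac{2p}{5n-4p}\Big)\to\mathcal N(0,1).$$
*In particular, it does not have the oracle property unless $s_1^2/n\to0$.*

This is an incidental parameter bias of the kind found by Neyman and Scott [14] and Nickell [15].

## 3 Variable Selection when $s_1$ Is Nearly of Order $n$

### 3.1 Estimation by Independent Pilots

The procedure depends on an integer $K$, typically $\lceil\log n\rceil$, and a threshold $\tau$. About a fraction $1/K$ of the subjects is used to select variables and compute independent pilot estimators. The remaining subjects form the main fold $F_0$.

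Given estimates $u_0,\dots,u_K$ of the argument of a smooth function $g$, define
$$\mathcal Pg=\sum_{k=0}^K\frac1{k!}D^kg(u_0)[u_1-u_0,\dots,u_k-u_0]. \tag{4}$$
This is the Taylor construction of [9]. For subject $i$ and pilots $\theta^{[0]},\dots,\theta^{[K]}$, we use it with $u_l=W_i\theta^{[l]}$.

The pilots come from three successive *linear* estimating equations.

- For $\beta$ we use least squares.
- For $\gamma$ we form each product of residuals from two independent mean pilots, in the spirit of double cross-fitting [13].
- For $\lambda$ we modify Harvey's regression of log squared residuals [6]. The logarithm is singular at zero and cannot be used in (4), so we replace it by the entire function
$$f(x)=2\int_0^K\frac{e^{-t^2/2}-\cos(tx)}{t}\,dt. \tag{5}$$
Under $\mathcal N(0,\sigma^2)$ its mean is $\log\sigma^2$, up to a Gaussian tail in $K$.

Each equation is solved iteratively, with new subjects at every step, which avoids the bias caused by inverting a random matrix. Variables are selected by adding SCAD thresholding to the iteration. Iterative SCAD thresholding was studied by She [20], and decreasing thresholds by Jiao et al. [7], among others.

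Let $\hat S$ be the selected set, and let $W_{i\hat S}$ consist of the corresponding columns of $W_i$. The final estimator $\tilde\theta$ is zero outside $\hat S$, and
$$\tilde\theta_{\hat S}=\theta^{[1]}_{\hat S}+\hat{\mathcal I}^{-1}\sum_{i\in F_0}W_{i\hat S}^T\,\mathcal P\psi_i,\qquad \hat{\mathcal I}=\sum_{i\in F_0}W_{i\hat S}^TJ_i(W_i\theta^{[0]})W_{i\hat S}. \tag{6}$$
Appendix A gives the complete definition.

### 3.2 Asymptotic Properties

We replace (C3) by a sparse eigenvalue condition. It holds whenever the whole of $\bar{\mathcal I}_n$ is well conditioned, as in [10], but it also permits $s\gg n$.

**(C4)** Every principal submatrix of $\bar{\mathcal I}_n$ of order at most $s_1K^5$ has its eigenvalues in $[1/B,B]$.

**Theorem 3** *There is an absolute constant $c$ for which the following holds. Let $B$, $K$ and $\tau$ depend on $n$, with $K\ge\max(\log n,B^c)$. Assume (C1), (C2), (C4), $\|\theta_0\|\le n$ and*
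$$K^cs_1\log(ns)\le n,\qquad K^c\sqrt{\frac{\log(ns)}n}\le\tau\le\frac{\min_{l\in S}|\theta_{0l}|}{2K^2}. \tag{7}$$
*Then, as $n\to\infty$:*

*(i) $P(\operatorname{sgn}\tilde\theta=\operatorname{sgn}\theta_0)\to1$;*

*(ii) $\|\tilde\theta-\theta_0\|=O_p(\sqrt{Bs_1/n})$;*

*(iii) $\tilde\theta$ satisfies (2), and hence has the oracle property;*

*(iv) $\|(\mathcal I_n^{(1)})^{-1/2}\hat{\mathcal I}(\mathcal I_n^{(1)})^{-1/2}-I\|\to0$ in probability.*

For fixed $B$ we may take $K=\lceil\log n\rceil$. The theorem then allows, for example, $s_1=n^{\alpha_1}$ and $\log s=n^{\alpha_2}$ whenever $\alpha_1+\alpha_2<1$. The numbers of measurements and the other bounds may also grow like a power of $\log n$, at the cost of a larger power of $\log n$ in (7).

For fixed $B$, both rates in (7) are optimal up to powers of $\log n$. First, there are at least $\{s/(4s_1)\}^{s_1/2}$ unit $s_1$-sparse vectors at mutual distance at least one [5, Chap. 10]. Under (C4), the stacked design divided by $\sqrt n$ maps them to a bounded, separated set in dimension $O(n)$. Comparing volumes gives $s_1\log\{s/(4s_1)\}\le Cn$ for a constant $C$. Comparing ranks gives $s_1=O(n)$. So (C4) itself forces $s_1\log(ns)=O(n\log n)$.

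Second, consider the $p$ models in which a single mean coefficient equals $t$ and the others vanish. Their Kullback–Leibler divergences are $O(nt^2)$. By Fano's inequality, consistent selection requires $|t|$ to be at least of order $\sqrt{\log p/n}$.

The weak signal condition is essential for the covariance blocks. For fixed $B$, the conditions bound $\|\gamma_0\|$ and $\|\lambda_0\|$. If these blocks contain a fixed proportion of the nonzero coefficients, the smallest is therefore $O(s_1^{-1/2})$. A signal requirement of order $\sqrt{s_1/n}$ would then exclude $s_1\gg\sqrt n$.

### 3.3 Standard Error Formula

By parts (iii) and (iv), every deterministic sequence of nonzero vectors $v\in\mathbb R^{s_1}$ satisfies
$$\frac{v^T(\tilde\theta^{(1)}-\theta_0^{(1)})}{(v^T\hat{\mathcal I}^{-1}v)^{1/2}}\to\mathcal N(0,1).$$
Ordinary Wald intervals are thus valid under the conditions of Theorem 3, including for contrasts that involve all the nonzero coefficients.

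### 3.4 Choosing the Tuning Parameters

For fixed $B$, the choices $K=\lceil\log n\rceil$ and $\tau=K^c\sqrt{\log(ns)/n}$ require no knowledge of $B$ or $s_1$. We make no claim about tuning by cross-validation.

## 4 Discussion

Under our conditions, the oracle property of penalized maximum likelihood can be guaranteed for $s_1=o(\sqrt n)$ and no further. The joint model itself permits selection and efficient inference for almost linearly many nonzero coefficients.

Theorem 3 is a result on attainability. The exponent $c$ is large and has not been optimized, the amount of sample splitting is impractical at ordinary sample sizes, and we report no numerical study. Normality of the responses is used in (5). We do not know whether the extra powers of $\log n$ can be removed.

## Appendix A: Computation of the Estimator

**Folds.** Assign the subjects to folds independently of each other and of the data. Each of $K^{15}$ small folds has probability $K^{-16}$, and the main fold $F_0$ has the remaining probability $1-1/K$. Put $N=n/K^{16}$. A quantity is *fresh* if it is computed from small folds not used before.

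**Systems.** A system for a block is a pair $(A,b)$, formed from a fresh fold $F$ as follows. Let $X_i$ have rows $x_{ij}^T$, and let $Z_i(r)$ have $j$th row $\sum_{k<j}r_kz_{ijk}^T$.

For $\beta$, set
$$A=N^{-1}\sum_{i\in F}X_i^TX_i,\qquad b=N^{-1}\sum_{i\in F}X_i^Ty_i .$$

For $\gamma$, take two fresh pilots $\beta',\beta''$. With $r_i'=y_i-X_i\beta'$ and $r_i''=y_i-X_i\beta''$, set
$$A=N^{-1}\sum_{i\in F}Z_i(r_i')^TZ_i(r_i''),\qquad b=N^{-1}\sum_{i\in F}Z_i(r_i')^Tr_i'' .$$

For $\lambda$, take $K+1$ fresh pairs of pilots for $(\beta,\gamma)$. These determine $\mathcal P(f\circ\varepsilon_{ij})$, because $\varepsilon_{ij}(u)$ does not involve the variances. Set
$$A=N^{-1}\sum_{i\in F}\sum_jh_{ij}h_{ij}^T,\qquad b=N^{-1}\sum_{i\in F}\sum_jh_{ij}\,\mathcal P(f\circ\varepsilon_{ij}).$$

**Paths.** Put $\nu=K^{-2}$, $R=K^4$ and $\tau_t=\max\{\tau,n^2(1-\nu)^t\}$. Let $\Theta_\tau$ be the coordinatewise SCAD thresholding rule with $a=K^2+2$:
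$$\Theta_\tau(x)=\begin{cases}\operatorname{sgn}(x)(|x|-\tau)_+,&|x|\le2\tau,\\ \{(a-1)x-\operatorname{sgn}(x)a\tau\}/(a-2),&2\tau<|x|<a\tau,\\ x,&|x|\ge a\tau.\end{cases}$$
It vanishes exactly on $[-\tau,\tau]$, moves each point by at most $\tau$, and has Lipschitz constant $1+\nu$.

Given fresh systems $(A_t,b_t)$, $t=1,\dots,R$, for one block, let $\Phi_t(\vartheta)=\vartheta+(b_t-A_t\vartheta)/K$. The *selection path* and the *restricted path* start from zero and follow
$$\vartheta_t=\Theta_{\tau_t}\{\Phi_t(\vartheta_{t-1})\},\qquad \bar\vartheta_t=\Pi\,\Phi_t(\bar\vartheta_{t-1}),$$
where $\Pi$ projects onto the selected coordinates of that block. A *pilot* is the endpoint $\bar\vartheta_R$.

**Algorithm**

0. Draw the folds.
1. Run a selection path for $\beta$, then for $\gamma$, then for $\lambda$. In each case select the support of $\vartheta_R$. Let $\hat S$ be the union of the three supports.
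2. Compute $K+1$ fresh pilots for each block and stack them into $\theta^{[0]},\dots,\theta^{[K]}$.
3. Return (6), or return $\theta^{[1]}$ if $\hat{\mathcal I}$ is singular.

A path uses $K^4$, $O(K^8)$ or $O(K^{13})$ folds, according to the block. The total is $O(K^{14})$, so there are enough folds for large $n$. For bounded $m_i$, formula (4) involves only $K^{O(1)}$ partial derivatives. The algorithm then takes a number of operations polynomial in $n$ and $s$, counting the evaluation of a one-dimensional integral as one operation.

## Appendix B: Proofs of Theorems

Throughout, $C$ denotes a quantity bounded by an absolute power of $B$, and $\|\cdot\|$ is the Euclidean or operator norm. Write
$$r_i=y_i-X_i\beta_0,\quad \rho_i=1+\|r_i\|^2,\quad \varepsilon_i=T_ir_i,\quad \psi_i^*=\psi_i(u_i^*),\quad H_i=\nabla^2\ell_i(u_i^*)+J_i .$$
The entries of $\psi_i^*$ and $H_i$ are centred polynomials of degree at most two in $r_i$, bounded by $C\rho_i$.

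By (C2), $\sigma_{ij}^2\in[1/B,B]$ and $\|T_i\|,\|T_i^{-1}\|\le B$. The matrix $J_i$ is block diagonal. Its blocks are $\Sigma_i^{-1}$, the matrices $\sigma_{ij}^{-2}\operatorname{cov}(r_{i1},\dots,r_{i,j-1})$, and $I/2$. Its eigenvalues therefore lie in $[B^{-2},B^2]$. With (C1) and (C3), this gives, for all vectors $v$ and $t_i$,
$$\|W_{iS}\|^2\le Cs_1,\qquad\sum_i\|W_{iS}v\|^2\le Cn\|v\|^2,\qquad\Big\|\sum_iW_{iS}^Tt_i\Big\|^2\le Cn\sum_i\|t_i\|^2. \tag{8}$$

For a unit vector $v$, the independent summands of $v^T(\mathcal I_n^{(1)})^{-1/2}U^{(1)}$ have total variance one. By (8), their fourth moments sum to at most $Cs_1/n$. Lyapunov's theorem and the Cramér–Wold device give
$$M_n(\mathcal I_n^{(1)})^{-1/2}U^{(1)}\to\mathcal N(0,G) \tag{9}$$
under the conditions of Theorem 1 or Theorem 3.

### Proof of Theorem 1

We first maximize $\ell(\theta_0+\delta)$ over $\delta$ supported on $S$ with $\|\delta\|\le n^{-1/4}$. On this ball $\max_i\|W_i\delta\|\to0$, and the third derivatives of $\ell_i$ are bounded by $C\rho_i$. Independence gives
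$$E\Big\|n^{-1}\sum_iW_{iS}^TH_iW_{iS}\Big\|_F^2\le Cs_1^2/n\to0 .$$
The same bound holds with $(\rho_i-E\rho_i)I$ in place of $H_i$, so $\|n^{-1}\sum_i\rho_iW_{iS}^TW_{iS}\|=O_p(1)$. Hence $n^{-1}\nabla_S^2\ell=-\bar{\mathcal I}_n^{(1)}+o_p(1)$ in operator norm, uniformly on the ball.

Let $\delta_0=(\mathcal I_n^{(1)})^{-1}U^{(1)}$. Then $\|\delta_0\|=O_p(\sqrt{s_1/n})=o_p(n^{-1/4})$. Each entry of $W_{iS}\delta_0$ is a centred polynomial of degree at most two in Gaussian variables, with variance at most $Cs_1/n$. Its eighth moment is therefore at most $C(s_1/n)^4$, and
$$n^{-1}\sum_i\rho_i^2\|W_{iS}\delta_0\|^4=O_p(s_1^2/n^2).$$
Put $P_{ii'}=W_{iS}(\bar{\mathcal I}_n^{(1)})^{-1}W_{i'S}^T$. Taylor's formula and (8) give, in Euclidean norm,
$$n^{-1}\nabla_S\ell(\theta_0+\delta_0)=n^{-2}\sum_{i,i'}W_{iS}^TH_iP_{ii'}\psi_{i'}^*+O_p(s_1/n).$$
Here $\|P_{ii}\|\le Cs_1$ and $\sum_{i'}\|P_{ii'}\|_F^2\le Cns_1$. By (8), the terms with $i=i'$ contribute $O_p(s_1/n)$. Among the other terms, those belonging to different unordered pairs are uncorrelated. Their contribution has second moment at most
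$$Cn^{-4}s_1\sum_{i,i'}\|P_{ii'}\|_F^2\le Cs_1^2/n^2 .$$
By strong concavity, with probability tending to one there is an interior maximizer $\hat\theta=\theta_0+\hat\delta$, and
$$\|\hat\delta-\delta_0\|=O_p(s_1/n)=o_p(n^{-1/2}). \tag{10}$$
This gives the stated rate and, with (9), the limit (2).

It remains to show that $\hat\theta$ locally maximizes $Q$. Put $\eta_0=\sqrt{\log(2s)/n}$, and let $w_{il}$ be the $l$th column of $W_i$. Bernstein's inequality and a union bound give
$$\max_l|U_l|/n=O_p(\eta_0),\qquad \max_{l,l'}\Big|n^{-1}\sum_iw_{il}^TH_iw_{il'}\Big|=O_p(\eta_0).$$
Likewise, for any $2s$ deterministic vectors $v$ of bounded norm,
$$\max_v|v^TU^{(1)}|/n=O_p(\eta_0+\sqrt{s_1}\,\eta_0^2)=O_p(\eta_0).$$
By (8), $\|(\bar{\mathcal I}_n)_{lS}\|\le C$ for every $l$. Together with (10), this shows that $\|\hat\delta\|_\infty$ and $\max_l|(\bar{\mathcal I}_n)_{lS}\hat\delta|$ are $O_p(\eta_0)$. Uniformly in $l\notin S$,
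$$n^{-1}\partial_l\ell(\hat\theta)=n^{-1}U_l-(\bar{\mathcal I}_n)_{lS}\hat\delta+n^{-1}\sum_iw_{il}^TH_iW_{iS}\hat\delta+O_p(\|\hat\delta\|^2)=O_p(\eta_0),$$
since the third term is $O_p(\eta_0\sqrt{s_1}\|\hat\delta\|)=o_p(\eta_0)$.

Thus, with probability tending to one, $|\hat\theta_l|>a\tau_l$ on $S$ and $|\partial_l\ell(\hat\theta)|<n\tau_l$ off $S$. By continuity, setting the coordinates outside $S$ to zero cannot decrease $Q$ near $\hat\theta$. The penalty on $S$ is locally constant, so $\hat\theta$ is a local maximizer with support $S$. □

### Proof of Theorem 2

With probability tending to one, the penalty is constant near a consistent $\hat\theta$, so $\hat\theta$ is a stationary point of $\ell$. Put $w_i=y_{i2}-y_{i1}$. A smooth one-to-one reparameterization of the common covariance matrix gives
$$w_i\sim\mathcal N(0,v_1),\qquad y_{i1}\mid w_i\sim\mathcal N(x_{i1}^T\beta+\alpha w_i,\ v_2),\qquad\gamma=1+\frac{\alpha v_1}{\alpha^2v_1+v_2}.$$
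The true value of $(v_1,\alpha,v_2)$ is $(5e/4,-2/5,4e/5)$.

The unique stationary point is given by $\hat v_1=n^{-1}\sum_iw_i^2$ and by least squares in the conditional regression. Given the $w_i$, the variable $n\hat v_2/v_2$ is $\chi^2_{n-p-1}$ and is independent of $\hat\alpha\sim\mathcal N(\alpha,v_2/V)$. Here $V\sim v_1\chi^2_{n-p}$ is the residual sum of squares of the $w_i$ on the $x_{i1}$. Therefore
$$\sqrt n\,\big(\hat v_1-v_1,\ \hat\alpha-\alpha,\ \hat v_2-v_2(1-p/n)\big)\to\mathcal N\big(0,\operatorname{diag}(2v_1^2,\,v_2/v_1,\,2v_2^2)\big).$$
At $(v_1,\alpha,v_2(1-p/n))$, the value of $\gamma$ is $1/2-2p/(5n-4p)$. The delta method about this point gives the limiting variance $8/25+9/25+8/25=1$. □

### Proof of Theorem 3

**Conventions.** Put
$$L=\log(ns),\qquad\eta=\sqrt{L/n},\qquad\zeta=\sqrt{s_1}\,\eta\le K^{-c/2},\qquad\kappa=s_1K^5 .$$
For a square matrix, $\|A\|_{(\kappa)}$ is the largest norm of a principal submatrix of order at most $\kappa$. For a symmetric matrix, the eigenvalues of these submatrices are called its sparse eigenvalues.

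An event holds *with overwhelming probability* (w.o.p.) if, for every fixed $D$, it fails with probability at most $(ns)^{-D}$ for large $n$, uniformly in the indices and deterministic vectors involved. Intersections of $(ns)^{O(1)}$ such events have the same property. We write $X\prec Y$ if $|X|\le K^{c'}Y$ w.o.p., for an absolute constant $c'$.

Only finitely many exponents occur in the symbols $C$ and $\prec$ below, and none depends on $c$. We choose $c$ last, so large that:

- every $C$ is at most $K^{1/4}$;
- every quantity shown to be $\prec\zeta$ is w.o.p. at most $K^{-5}$;
- every quantity shown to be $\prec\eta$ is w.o.p. at most $\tau/4$.

Note that $n/N\prec1$.

We condition on the event that $|\varepsilon_{ij}|\le K\sigma_{ij}$ for all $i,j$. Its probability is at least $1-2nBe^{-K^2/2}\to1$. The standardized innovations remain independent, identically distributed and symmetric, with variance in $[1/2,1]$, and now $\|r_i\|\le CK$. By the Gaussian tail bound, conditioning changes the mean of any function of $y_i$ bounded by $CK\rho_i$ by at most $n^{-3}$.

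Suppose that $t_i$ are independent vectors with $\|t_i\|\le K^{c'}$ and $\|Et_i\|\le n^{-2}$. Hoeffding's inequality, with failure probability $2e^{-KL}$, and (C4) give
$$n^{-1}\sum_it_i^TW_iv\prec\eta\|v\| \tag{11}$$
for deterministic $\kappa$-sparse $v$. The sum may run over any fixed set of subjects.

**Lemma 1** *Let $V_1,\dots,V_n$ be independent matrices with at most $C$ rows, a common number of columns at most $s$, and entries bounded by $CK$. If $\|\sum_iEV_i^TV_i\|_{(\kappa)}\le Cn$, then*
$$Y=\Big\|\sum_i(V_i^TV_i-EV_i^TV_i)\Big\|_{(\kappa)}\prec n\zeta .$$

*Proof.* We use an inequality of Rudelson and Vershynin [18], see also [5, Chap. 12]. For fixed $w_1,\dots,w_n\in\mathbb R^s$ with entries bounded by $b_0$, independent random signs $\omega_i$ and $\kappa\le n$,
$$E\Big\|\sum_i\omega_iw_iw_i^T\Big\|_{(\kappa)}\le c_1b_0\sqrt\kappa\,\log(4\kappa)\sqrt{\log(8s)\log(9n)}\ \Big\|\sum_iw_iw_i^T\Big\|_{(\kappa)}^{1/2},$$
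with $c_1$ absolute. Symmetrize, and apply this to each row position of the $V_i$. We obtain $EY\le C(K^5\kappa L)^{1/2}(EY+Cn)^{1/2}$, so $EY\prec n\zeta$.

Next we use Talagrand's inequality [12]. Suppose that $Y$ is a countable supremum of absolute values of sums of independent centred variables, each bounded by $b_0$, and that each sum has variance at most $V$. Then $P\{Y>2EY+c_2(\sqrt{Vx}+b_0x)\}\le e^{-x}$, with $c_2$ absolute. Apply this to $\|V_iv\|^2-E\|V_iv\|^2$, for a countable dense set of $\kappa$-sparse unit vectors $v$. Taking $b_0=CK^2\kappa$, $V=Cb_0n$ and $x=KL$ proves the lemma. □

Apply Lemma 1 to $V_i=1\{i\in F\}W_i$. It follows from (C4) that w.o.p., for every small fold $F$,
$$\text{the sparse eigenvalues of }N^{-1}\sum_{i\in F}W_i^TW_i\text{ lie in }[1/C,C]. \tag{12}$$
Fix any assignment of folds satisfying (12). All subsequent bounds are uniform over such assignments, and the data in different folds are independent.

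**Lemma 2** *Let $g$ be entire, with $|g|\le b_0$ on the complex polydisc $\|u-u^*\|_\infty\le2K^{-3}$. There are vectors $g_l$, each depending only on $g,u^*,u_0,\dots,u_{l-1}$, such that whenever $\max_l\|u_l-u^*\|_\infty\le\zeta_0\le K^{-5}$,*
$$\Big|\mathcal Pg-g(u^*)-\sum_{l=1}^Kg_l^T(u_l-u^*)\Big|\le b_0n^{-3},$$
$$\|g_1\|_1\le b_0K^4,\qquad\|g_1-\nabla g(u^*)\|_1\le b_0K^7\zeta_0,\qquad\max_{l\ge2}\|g_l\|_1\le b_0K^7\zeta_0 .$$

*Proof.* Put $\delta_l=u_l-u^*$ and $\mathcal D_k=D^kg(u_0)/k!$. Apply Cauchy's formula to $g(u_0+\sum_lt_lw_l)$ on the circles $|t_l|=(kK^3\|w_l\|_\infty)^{-1}$. Since $k^k\le3^kk!$,
$$|\mathcal D_k[w_1,\dots,w_k]|\le b_0(3K^3)^k\prod_l\|w_l\|_\infty. \tag{13}$$
Define
$$g_l^Tw=\sum_{k=l}^K\mathcal D_k[\delta_1-\delta_0,\dots,\delta_{l-1}-\delta_0,\ w,\ -\delta_0,\dots,-\delta_0].$$
Replacing the arguments in (4) one at a time gives the identity
$$\mathcal Pg=\sum_{k=0}^K\mathcal D_k[-\delta_0,\dots,-\delta_0]+\sum_{l=1}^Kg_l^T\delta_l .$$
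Let $\chi=6K^3\zeta_0\le1/K$. The first sum is a partial Taylor series for $g(u^*)$, with error at most $2b_0\chi^{K+1}\le b_0n^{-3}$.

By (13), $\|g_l\|_1\le6b_0K^3\chi^{l-1}$ and $\|g_1-\nabla g(u_0)\|_1\le6b_0K^3\chi$. The bound (13) for $k=2$ holds at every point between $u_0$ and $u^*$, so $\|\nabla g(u_0)-\nabla g(u^*)\|_1\le18b_0K^6\zeta_0$. The stated bounds follow for large $n$. □

**Lemma 3** *Consider a block with true value $\vartheta^*$ and support $S_*$, and let $\Pi$ project onto $S_*$. Suppose that the systems $(A_t,b_t)$ are independent and satisfy*

*(a) $\|I-A_t/K\|_{(\kappa)}\le1-4\nu$ w.o.p.;*

*(b) $v^T(b_t-A_t\vartheta^*)\prec\eta\|v\|$ for deterministic $\kappa$-sparse $v$.*

*Then $v^T(\bar\vartheta_R-\vartheta^*)\prec\eta\|\Pi v\|$ for every deterministic $v$, and $\vartheta_R$ has support $S_*$ w.o.p.*

*Proof.* Put $\xi_t=b_t-A_t\vartheta^*$, $\Gamma_t=\Pi(I-A_t/K)\Pi$ and $\delta_t=\bar\vartheta_t-\vartheta^*$. Solving the recursion gives
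$$v^T\delta_t=-v^T\Gamma_t\cdots\Gamma_1\vartheta^*+K^{-1}\sum_{l=1}^t(\Gamma_{l+1}^T\cdots\Gamma_t^T\Pi v)^T\xi_l .$$
The vector multiplying $\xi_l$ is supported on $S_*$ and is independent of $\xi_l$. By (a), its norm is w.o.p. at most $\|\Pi v\|$. Applying (b) conditionally, we get w.o.p.
$$|v^T\delta_t|\le\{n(1-4\nu)^t+K^{c'}\eta\}\|\Pi v\|. \tag{14}$$
Since $R\nu=K^2\ge\log^2n$, the first assertion follows.

For the second assertion, run both paths on the same systems. Put $\bar w_t=\Phi_t(\bar\vartheta_{t-1})$ and $w_t=\Phi_t(\vartheta_{t-1})$. Then
$$\bar w_t-\vartheta^*=(I-A_t/K)\delta_{t-1}+\xi_t/K .$$
Each row of $(I-A_t/K)\Pi$ is independent of $\delta_{t-1}$ and w.o.p. has norm at most one. By (14) and (b), w.o.p.
$$\|\bar w_t-\vartheta^*\|_\infty\le\tau_t/2\qquad(1\le t\le R). \tag{15}$$
The rest of the argument is deterministic, given (a) and (15).

Let $\Delta_t=\vartheta_t-\bar\vartheta_t$, so that $w_t-\bar w_t=(I-A_t/K)\Delta_{t-1}$. Put $k_1=4s_1K^4$. We show by induction that $\vartheta_t$ has fewer than $k_1$ nonzero entries outside $S_*$ and that
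$$\|\Delta_t\|\le\nu^{-1}\sqrt{s_1}\,\tau_t .$$
Both statements hold at $t=0$. Assume that they hold at $t-1$, and note that $(1-\nu)\tau_{t-1}\le\tau_t$.

Suppose that $k_1$ entries of $\vartheta_t$ outside $S_*$ were nonzero. By (15), $w_t-\bar w_t$ would exceed $\tau_t/2$ in absolute value at each of them. These indices and the support of $\Delta_{t-1}$ number at most $s_1+2k_1\le\kappa$, so (a) would give
$$k_1\tau_t^2/4<(1-4\nu)^2\|\Delta_{t-1}\|^2\le s_1K^4\tau_t^2 .$$
This contradicts the definition of $k_1$.

We may therefore apply (a) on the union of $S_*$ and the supports of $\vartheta_t$ and $\vartheta_{t-1}$. By (15), $\Theta_{\tau_t}(\bar w_t)$ is supported on $S_*$. Since $(1+\nu)(1-4\nu)\le1-3\nu$, we obtain
$$\|\Delta_t\|\le(1-3\nu)\|\Delta_{t-1}\|+\|\Theta_{\tau_t}(\bar w_t)-\Pi\bar w_t\|. \tag{16}$$
The last term is at most $\sqrt{s_1}\tau_t$. As $(1-3\nu)/(1-\nu)\le1-2\nu$, the induction is complete.

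For $t\ge R/2$ we have $\tau_t=\tau$. By (7) and (15), the entries of $\bar w_t$ on $S_*$ are then at least $a\tau$ in absolute value, so the last term of (16) vanishes. Hence
$$\|\Delta_{R-1}\|\le(1-3\nu)^{R/2-2}\nu^{-1}\sqrt{s_1}\,\tau<\tau/2 .$$
By (a) and (15), $\|w_R-\vartheta^*\|_\infty<\tau$. Thresholding at $\tau$ therefore retains exactly $S_*$. □

A pilot covered by Lemma 3, with error $\delta$ padded by zeros to $\mathbb R^s$, satisfies
$$\max_i\|W_i\delta\|_\infty\prec\zeta,\qquad w^T\delta\prec\eta\|w_S\|\quad\text{for any }w\text{ independent of }\delta. \tag{17}$$
The first bound follows by taking the rows of the $W_i$ as directions, and the second by conditioning on $w$.

**Lemma 4** *If the pilots they contain use the true supports, all three systems satisfy (a) and (b).*

*Proof.* For (a), it suffices that $\|A-\bar A\|_{(\kappa)}\prec\zeta$ for a symmetric $\bar A$ with sparse eigenvalues in $[1/C,C]$. Indeed, w.o.p. we then have
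$$\|I-A/K\|_{(\kappa)}\le1-(CK)^{-1}+K^{-6}\le1-4\nu .$$
By (12), this settles (a) for $\beta$ and $\lambda$. We treat the blocks in order, so that (17) is available for the earlier ones.

*Mean.* Here $b-A\beta_0=N^{-1}\sum_{i\in F}X_i^Tr_i$, and (b) follows from (11).

*Autoregressive parameters.* Let $A^*=N^{-1}\sum_{i\in F}Z_i(r_i)^TZ_i(r_i)$. The quantity $E\|Z_i(r_i)v\|^2$ is within a factor $2B$ of $\sum_{j}\sum_{k<j}(z_{ijk}^Tv)^2$. By (12), $EA^*$ has sparse eigenvalues in $[1/C,C]$, and Lemma 1 gives $\|A^*-EA^*\|_{(\kappa)}\prec\zeta$.

By (17), $r_i'-r_i$ and $r_i''-r_i$ have norm $\prec\zeta$, uniformly in $i$. Since $Z_i$ is linear and $\|r_i\|\le CK$, the Cauchy–Schwarz inequality and (12) give $\|A-A^*\|_{(\kappa)}\prec\zeta$. This proves (a).

Since $r-Z_i(r)\gamma_0=T_ir$, we have
$$v^T(b-A\gamma_0)=N^{-1}\sum_{i\in F}\sum_{j}\sum_{k<j}(z_{ijk}^Tv)\,r'_{ik}\varepsilon_{ij}-w^T(\beta''-\beta_0),$$
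where $w=N^{-1}\sum_{i\in F}X_i^TT_i^TZ_i(r_i')v$. Given $\beta'$, each product $r'_{ik}\varepsilon_{ij}$ is centred, because $k<j$. For $\beta'$ in an event of overwhelming probability, the products are bounded by $CK^2$. So (11) shows that the first term is $\prec\eta\|v\|$.

The vector $w$ is independent of $\beta''$, and $\|w_S\|\prec\|v\|$ by (8) and (C4). Hence (17) bounds the second term, and (b) follows.

*Innovation variances.* For complex $x$, definition (5) gives
$$|f(x)|\le2K\big(1+|x|e^{K|\operatorname{Im}x|}\big).$$
Under the original Gaussian law, Frullani's integral gives
$$Ef(\varepsilon_{ij})=2\int_0^K\frac{e^{-t^2/2}-e^{-\sigma_{ij}^2t^2/2}}t\,dt=\log\sigma_{ij}^2+O\big(Ce^{-K^2/(2B)}\big).$$
After our conditioning, the error is at most $2n^{-3}$.

On the polydisc of Lemma 2 about $u_i^*$, we have $|\varepsilon_{ij}(u)-\varepsilon_{ij}|\le CK^{-2}\le1/K$. The lemma thus applies to $f\circ\varepsilon_{ij}$, as a function of the mean and autoregressive coordinates, with $b_0=CK^2$. Denote its vectors by $g_{ijl}$, and the error of the $l$th pair of pilots by $\delta^{[l]}$. Up to a term $\prec n^{-3}\|v\|$,
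$$v^T(b-A\lambda_0)=N^{-1}\sum_{i\in F}\sum_j(h_{ij}^Tv)\{f(\varepsilon_{ij})-\log\sigma_{ij}^2\}+\sum_{l=1}^Kw_l^T\delta^{[l]},$$
where $w_l=N^{-1}\sum_{i\in F}\sum_j(h_{ij}^Tv)W_i^Tg_{ijl}$.

The first term is $\prec\eta\|v\|$ by (11). The vector $w_l$ depends only on the fold $F$ and on pilots $0,\dots,l-1$, so it is independent of $\delta^{[l]}$. Lemma 2, (8) and (C4) give $\|(w_l)_S\|\prec\|v\|$. Now (17) proves (b). □

**Selection.** Consider the version of the algorithm in which every pilot, and formula (6), uses the true supports. Its fresh quantities are independent. By Lemmas 3 and 4, its three selection paths return the true supports w.o.p. On that event the actual algorithm agrees with this version, by induction over the three blocks. Hence $P(\hat S=S)\to1$, and it suffices to analyse this version.

Its pilots and final estimator involve neither $\tau$ nor the inactive covariates. We may therefore delete those covariates and take $s=s_1$ from now on. The conditions used to prove (17) remain valid in the reduced model. There $L\le2K$, so $\eta\prec n^{-1/2}$.

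**Linear representation.** Let $\mathcal I_0$ and $U_0$ be the information and score of the main fold at $\theta_0$. Summing (12) over the small folds gives
$$\|\mathcal I_n-\mathcal I_0\|\le Cn/K. \tag{18}$$
By the block formula for the information, $J_i(u)$ is $C$-Lipschitz within distance $1/C$ of $u_i^*$. Put $\hat J_i=J_i(W_i\theta^{[0]})$. Then (17) and (8) give
$$\max_i\|\hat J_i-J_i\|\prec\zeta,\qquad\|\hat{\mathcal I}-\mathcal I_0\|\prec n\zeta .$$
Together with (18), this proves (iv). It also shows that $n\mathcal I_0^{-1}$ and, w.o.p., $n\hat{\mathcal I}^{-1}$ have norm at most $2B$.

Fix a unit vector $v$. Put $\hat v=n\hat{\mathcal I}^{-1}v$ and $v_0=n\mathcal I_0^{-1}v$. Then $\hat v$ depends only on $\theta^{[0]}$, and $\|\hat v-v_0\|\prec\zeta$.

Let $\delta^{[l]}=\theta^{[l]}-\theta_0$. Apply Lemma 2 to each component of $\psi_i$, with $b_0=CK^2$. Up to a term of norm $\prec n^{-3}$,
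$$\mathcal P\psi_i=\psi_i^*+\sum_{l=1}^KG_{il}W_i\delta^{[l]},$$
where $\|\hat J_i+G_{i1}-H_i\|\prec\zeta$ and $\|G_{il}\|\prec\zeta$ for $l\ge2$. Substitute this in (6) and use $v=\hat{\mathcal I}\hat v/n$. Up to a term $\prec n^{-3}$,
$$v^T(\tilde\theta-\theta_0)=n^{-1}\hat v^TU_0+\sum_{l=1}^Kw_l^T\delta^{[l]},\qquad w_l=n^{-1}\sum_{i\in F_0}W_i^T\big(G_{il}+1\{l=1\}\hat J_i\big)^TW_i\hat v .$$

For $l\ge2$, (8) gives $\|w_l\|\prec\zeta$. The vector $w_1$ is within distance $\prec\zeta$ of $n^{-1}\sum_{i\in F_0}W_i^TH_iW_i\hat v$. Given $\theta^{[0]}$, each of the $s_1$ coordinates of this last vector is $\prec\eta$ by (11). Hence $\|w_1\|\prec\zeta$ as well.

Each $w_l$ is independent of $\delta^{[l]}$, so (17) gives $\sum_lw_l^T\delta^{[l]}\prec\zeta\eta$. Applying (11) given $\theta^{[0]}$ also gives $n^{-1}(\hat v-v_0)^TU_0\prec\zeta\eta$. We conclude that
$$\sqrt n\,v^T\big(\tilde\theta-\theta_0-\mathcal I_0^{-1}U_0\big)\prec\zeta . \tag{19}$$
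In particular, the left side is w.o.p. at most $K^{-5}$ in absolute value.

**Conclusion.** By (11) and (19), every coordinate of $\tilde\theta-\theta_0$ is $\prec\eta$, and so is w.o.p. smaller than $\tau$. With (7), this proves (i).

The event on which we conditioned has probability tending to one. All the conclusions above therefore hold with probability tending to one under the Gaussian law, to which we now return. Applying (19) to the coordinate vectors, and using
$$E\|\mathcal I_0^{-1}U_0\|^2=\operatorname{tr}\mathcal I_0^{-1}\le2Bs_1/n,$$
proves (ii).

Finally, the rows of $M_n\bar{\mathcal I}_n^{1/2}$ have norm $O(\sqrt B)$, so (19) gives
$$M_n\mathcal I_n^{1/2}(\tilde\theta-\theta_0)=M_n\mathcal I_n^{1/2}\mathcal I_0^{-1}U_0+o_p(1).$$
Since $\operatorname{cov}(U_0,U)=\mathcal I_0$, the vector $\mathcal I_n^{1/2}(\mathcal I_0^{-1}U_0-\mathcal I_n^{-1}U)$ has covariance matrix $\mathcal I_n^{1/2}\mathcal I_0^{-1}\mathcal I_n^{1/2}-I$. By (18), the norm of this matrix tends to zero. The right side above is thus $M_n\mathcal I_n^{-1/2}U+o_p(1)$, and (9) proves (iii). □
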